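# Fitted Client-Wise Q-Learning for Federated Client Selection: An Asymptotically Sharp Stability Threshold under Causal Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou *et al.* select $K$ of $m$ visible clients with a Q-network that averages per-client scores. Their convergence theorem assumes that this network is stable. We study when stability can be guaranteed in a fitted model of their training procedure, with free scores at each input, exact least squares, $H$-step targets with discount $\gamma$, and soft target updates at rate $\tau$. A replay rule is *causal* if its weights at an input depend only on that input and its earlier targets.

Let $m\to\infty$, with $K/m$ bounded away from 0 and 1 and $\gamma^H$ bounded away from 1. There is a sharp threshold at
$$\tau\gamma^H\sqrt m=\sqrt{2\pi}.$$
Above it, every causal rule diverges exponentially in supremum norm for some bounded validation metric, on a fixed system with quadratic losses. Below it, an explicit causal rule keeps the scores bounded on every instance, for the standard maximum target and a fixed law of $H$-step continuations. We also give a scalar convex example in which uniform replay diverges for ordinary metrics when $\tau\gamma^H\sqrt{(m-1)/H}>24$.

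---

Federated learning (FL) trains one model on data held by many clients. Under partial visibility, the server reaches only a cluster of clients in each round and must decide which of their updates to aggregate.

Hou *et al.* [1] learn this decision by deep Q-learning. Their network scores each visible client and values a selection by its average score, so a top-$K$ operation replaces a search over $\binom mK$ subsets. Training uses multi-step targets, $\varepsilon$-greedy exploration, replay and a softly updated target network. Their convergence theorem takes a fixed, stable network as given.

The average of client scores puts that premise at risk. Bellman targets need not be additive over clients, and their additive least-squares fit can overshoot by a factor of order $\sqrt m$. The overshoot then enters the next target. Longer returns, slower target updates and adaptive replay are all plausible remedies. We ask how much they can achieve together.

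In the fitted model of Section II, we obtain three results. (1) For every causal replay rule, some bounded validation metric forces the largest score after $j$ iterations to be at least $\Lambda(\tau\gamma^H\Lambda)^{j-1}$. Here $\Lambda$ is explicit, and $\Lambda\sim\sqrt{m/2\pi}$ at a fixed selection ratio (Theorem 5). (2) For large clusters, with $K/m$ and $\gamma^H$ restricted as above and a fixed continuation law, we construct a causal rule that is stable up to the same threshold, including its constant (Theorem 6). (3) Under uniform replay, we prove divergence on a scalar convex problem whose metric need not be chosen adversarially (Theorem 8).

## I. Related Work

FAVOR [2] selects the clients with the largest learned Q-values, and Hou *et al.* [1] extend this approach to partial visibility. Their decomposition is the subset version of value-decomposition networks [3].

Wang *et al.* [4] give the closest analysis. For fitted Q-iteration with additive values, they construct a two-agent example that diverges under uniform data when $\gamma>4/5$. They also prove a local stability result for nearly on-policy data. We use the same idealization of regression, and we optimize over all causal replay rules, with soft updates and multi-step targets.

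Gordon [5] relates instability of fitted value iteration to expansion in the supremum norm. Wang, Foster and Kakade [6] amplify errors geometrically along a chain under fixed data. Our lower bound also uses a chain, and it keeps the amplified signal one iteration ahead of the replay rule.

Chen *et al.* [7] stabilize linear Q-learning by a target network and truncation, up to an approximation error. Lee [8] studies periodic and soft target updates under a fixed sampling distribution. Mehta and Meyn [9] study incremental Q-learning with parameter-dependent exploration. Kolter [10] chooses a sampling distribution by convex optimization to control off-policy evaluation, and Weighted QMIX [11] reweights a factorized regression using current targets. To our knowledge, none of these works determines the largest target-update rate that adaptive replay can support.

Our proofs borrow the averaging argument for minimal projections [12], the orthogonality argument of Blackwell [13], and optimal experimental design [14].

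## II. Methods

### A. Problem Formulation

In round $t$, the server sees a cluster $\mathcal C^t$ of $m$ clients and selects $S^t\subset\mathcal C^t$ of size $K$, where $1\le K<m$. The next model $W^{t+1}$ is the average of the selected local models. The reward is $r^t=\mathcal M(W^{t+1})$, for a validation metric $\mathcal M$ with values in $[0,1]$.

The network input $x^t$ contains $W^t$ and $\mathcal C^t$. It may also contain earlier models and the visible local updates, as in [1].

Identify the cluster with $\{1,\dots,m\}$. Let $\Omega$ be its family of $K$-subsets, and let $u$ be the uniform law on $\Omega$. At each input, a client-wise Q-function belongs to the space of *additive* functions
$$\mathcal A=\Big\{h:\ h(S)=\sum_{i\in S}h_i\Big\}.$$
The coefficients $h_i$ are unique, and $\mathcal A$ contains the constants. For a law $\mu$ of full support, $\Pi_\mu$ denotes least-squares projection onto $\mathcal A$ in $L^2(\mu)$. We write $\|\cdot\|_2$ for the norm of $L^2(u)$.

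### B. Fitted Q-Learning Model

Put $a=\gamma^H$ and $B=1/(1-\gamma)$, where $0<\gamma<1$. Let $R(x,S)$ be the expected discounted reward over $H$ rounds, starting with action $S$ at input $x$. Let $x'$ be the input after those rounds.

The online and target networks start at $Q_0=\bar Q_0=0$. With $\bar V_j(x)=\max_S\bar Q_j(x,S)$ and $0<\tau\le1$, iteration $j\ge0$ computes
$$
\begin{aligned}
f_j(x,S)&=R(x,S)+a\,\mathbb E[\bar V_j(x')\mid x,S],\\
Q_{j+1}(x,\cdot)&=\Pi_{\mu_j(x)}f_j(x,\cdot),\\
\bar Q_{j+1}&=(1-\tau)\bar Q_j+\tau Q_{j+1}.
\end{aligned}\tag{1}
$$
Here $\mu_j(x)$ is the replay law of the first action. The Double-DQN variant replaces $\bar V_j(x')$ by the value of $\bar Q_j(x',\cdot)$ at a maximizer of $Q_j(x',\cdot)$.

Without the projection, $\bar V_j$ in (1) converges to the bounded solution of
$$V^*(x)=\max_S\{R(x,S)+a\,\mathbb E[V^*(x')\mid x,S]\}.$$
This solution satisfies $0\le V^*\le B$.

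The following quantities measure the overshoot of the projection:
$$
v=\frac{K(m-K)}{m(m-1)},\qquad
\kappa_S(S')=1+\frac{|S\cap S'|-K^2/m}{v},\qquad
\Lambda=\mathbb E_u[(\kappa_S)_+].
$$
The number $\Lambda$ does not depend on $S$. We also put $b=\sqrt{m/2\pi}$.

### C. Algorithm

Our replay rule forecasts the next target and partitions the clients into groups. It then puts extra weight on actions that are unions of groups. Lemma 11 constructs the weights, together with a projection $P_j$ onto score differences within groups.

The construction has three effects. The forecast is fitted almost without overshoot. The fitted forecast error is small at the current greedy action. Its within-group part is also almost orthogonal to the error already stored in the target network.

**Algorithm 1: Anchored replay at one input**

1. Set $E_0=0$ and $\hat f_0=0$.
2. For $j=0,1,\dots$:
   - **Anchor.** Let $S_j^\circ$ maximize $\bar Q_j$.
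   - **Design.** Apply Lemma 11 to $(\hat f_j,E_j,S_j^\circ)$ to obtain $\mu_j$ and $P_j$.
   - **Fit.** Receive $f_j$ and perform update (1).
   - **Record.** Set $E_{j+1}=(1-\tau)E_j+\tau P_j(f_j-\hat f_j)$.
   - **Forecast.** Set $\hat f_{j+1}=(1-\tau)f_j+\tau f_0$.

All ties are resolved by fixed conventions.

## III. Stability Analysis

**Assumption 1 (Exact Fitting).** Scores at different inputs are free parameters, and the regression in (1) is solved exactly.

**Assumption 2 (Fixed Continuation).** Rewards lie in $[0,1]$. Given $(x,S)$, the joint law of the next $H$ rewards and of $x'$ is discrete and does not depend on $j$.

**Assumption 3 (Causal Replay).** The law $\mu_j(x)$ has full support and is a function of $j$, $x$ and $f_0(x,\cdot),\dots,f_{j-1}(x,\cdot)$.

**Remark 4 (On Assumption 3).** The earlier targets determine all scores computed so far at $x$. The assumption therefore covers $\varepsilon$-greedy and Boltzmann exploration in either network, fixed mixtures of such policies over past iterations, and priorities computed from earlier Bellman errors. Memory and computation are unrestricted.

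The lower bound uses the following *quadratic system*. The $N$ clients are partitioned into clusters of size $m$, and the server visits a uniformly random cluster in each round. This is the Mobile Server pattern of [1]. Client $i$ has loss
$$F_i(W)=\tfrac12\|W-\mathbf 1_i\|^2,$$
where $\mathbf 1_i$ is the $i$th unit vector of $\mathbb R^N$. Training starts at $W^0=0$, and clients take one exact gradient step of any rational size $\eta\in(0,1)$. Along every trajectory, these losses satisfy the smoothness, gradient and heterogeneity assumptions of [1].

**Theorem 5 (Lower Bound for Every Causal Rule).** Let $\rho=\tau\gamma^H\Lambda$. In the quadratic system, under Assumptions 1–3, the following hold for every replay rule, with either the standard or the Double-DQN target.

**(i)** There is a $\{0,1\}$-valued metric such that
$$\sup_{x,S}Q_j(x,S)\ge\Lambda\rho^{\,j-1}\qquad\text{for all }j\ge1.$$
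For any single $j$, there is also a metric for which this bound holds at an initial input.

**(ii)** Suppose that $\rho>1$ and that the bootstrap values in (1) are clipped to $[-B,B]$. Then there is a $[0,1]$-valued metric such that
$$\liminf_{j\to\infty}\ \sup_x\big(\bar V_j(x)-V^*(x)\big)\ge B.$$

**Theorem 6 (Matching Upper Bound).** For each $\zeta\in(0,1/2]$ there is an $m_0$ with the following property. Suppose that $m\ge m_0$ and
$$\zeta\le K/m\le1-\zeta,\qquad \gamma^H\le1-\zeta,\qquad \tau\gamma^H\sqrt{m/2\pi}\le1-\zeta.$$
Then Algorithm 1, with $\delta=\zeta^3/100$ in Lemma 11, is causal. On every instance satisfying Assumptions 1–2, with the standard target, it guarantees
$$\sup_{j,x,S}|Q_j(x,S)|\le\frac{5B\sqrt m}{\zeta},\tag{2}$$
$$\limsup_{j\to\infty}\ \sup_x\big(\bar V_j(x)-V^*(x)\big)\le\Big(2\zeta+\frac{16\sqrt\tau}{\zeta}\Big)B.\tag{3}$$

**Remark 7 (The Threshold).** Lemma 9 gives $\Lambda=(1+o(1))\sqrt{m/2\pi}$ in this range of $K/m$, so the two theorems meet at $\tau\gamma^H\sqrt m=\sqrt{2\pi}$. The factor $\sqrt m$ in (2) is necessary, by Theorem 5 with $j=1$.

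For fixed $\gamma$ and $H$, the stable regime has $\tau=O(m^{-1/2})$. Letting $\zeta$ decrease slowly then makes (3) tend to zero as $m\to\infty$. Above the threshold, clipping still permits overestimation by the whole range of true values.

The threshold comes from choosing the weights before seeing the current target. A rule that could apply Lemma 11(a) to $f_j$ itself would have $\|Q_{j+1}\|_\infty\le(1+\delta)\|f_j\|_\infty$. It would be bounded for every $\tau$ whenever $(1+\delta)\gamma^H<1$.

The Appendix contains the proofs.

## IV. Example Analysis

### A. The Parameters of Hou *et al.*

The Mobile Server experiments in [1] use $m=10$, $K=5$ and $\gamma=0.9$, for which $\Lambda=25/14$. With hard updates ($\tau=1$), Theorem 5 rules out every causal rule for $H\le5$. The rate used in [1] is $\tau=0.005$, which gives $\rho<0.01$. Our lower bound is therefore consistent with those experiments.

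### B. Soft Updates without Adaptive Replay

A small $\tau$ does not suffice by itself, as an adaptation of the example in [4] shows. In the quadratic system, rewards can be assigned freely to histories (Appendix B). Fix an action $S^*$ in each cluster. Pay reward 1 in rounds $0,H,2H,\dots$, provided that every earlier selection $S$ in those rounds had $\kappa_{S^*}(S)>0$. Pay nothing otherwise.

All qualifying inputs in these rounds have a common value $\bar V_j$ and target $1+a\bar V_j\mathbf 1\{\kappa_{S^*}>0\}$. By Lemma 9(ii), the uniform fit is largest at $S^*$, where it equals $1+a\Lambda\bar V_j$. Hence
$$\bar V_{j+1}=(1-\tau+\tau a\Lambda)\bar V_j+\tau.$$
This diverges for every $\tau$ once $a\Lambda\ge1$.

### C. A Scalar Convex Problem

The metric in Theorem 5 depends on the replay rule. Under uniform replay, a large class of ordinary metrics already causes divergence. Let $\phi$ be the Huber loss, equal to $w^2/2$ for $|w|\le1$ and to $|w|-1/2$ otherwise.

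**Theorem 8 (Divergence with an Ordinary Metric).** Let $m=2K$. Suppose that every cluster has $K$ clients with loss $\phi$ and $K$ with loss $2\phi$, each taking one exact gradient step of size $\eta\in(0,1/2)$. Let $\mathcal M:\mathbb R\to[0,1]$ be measurable, have bounded support, and equal 1 on $[-1,1]$. Run (1) on all models $w\ge0$, with uniform replay and uniform intermediate selections. If
$$\varrho=\frac{\tau\gamma^H}{24}\sqrt{\frac{m-1}{H}}>1,$$
then $\sup_x\bar V_j(x)\ge c\varrho^{\,j}$ for all $j\ge1$, where $c>0$ does not depend on $j$.

Here all clients have the same minimizer, and every selection policy converges to it. The metric may be smooth and nonincreasing in the loss.

## V. Conclusion

In the fitted model with causal replay, the stability premise of [1] cannot be guaranteed above the threshold $\tau\gamma^H\Lambda=1$. For large clusters in the parameter range of Theorem 6, anchored replay keeps the scores bounded up to that threshold.

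**Limitations and Future Work.** The model omits sampling noise, incomplete optimization and generalization between inputs. Divergence is measured over infinitely many inputs. Theorem 6 controls boundedness and overestimation, and it does not prove convergence or optimality of the policy. Its rule uses exact targets at all actions, its $m_0$ is large, and it does not cover Double-DQN. Finding an efficient sampled rule with the same threshold remains open.

## Appendix

Part A states three lemmas. Part B derives the theorems from them, and Part C proves the lemmas.

### A. Key Lemmas

For $h\in\mathcal A$, let $\bar h$ be the mean of its coefficients.

**Lemma 9.**

(i) For $h,h'\in\mathcal A$, we have $\operatorname{Cov}_u(h,h')=v\sum_i(h_i-\bar h)(h_i'-\bar h')$.

(ii) For every $g:\Omega\to\mathbb R$, we have $\Pi_ug(S)=\mathbb E_u[\kappa_Sg]$. Moreover $\|\kappa_S\|_2^2=m$, so $\|h\|_\infty\le\sqrt m\,\|h\|_2$ on $\mathcal A$.

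(iii) Fix $\zeta>0$ and $C$, and let $m\to\infty$ with $\zeta\le K/m\le1-\zeta$. Uniformly over mean-zero $h\in\mathcal A$ with $\max_i|h_i|\le C$,
$$\mathbb E_u[h_+]=\|h\|_2/\sqrt{2\pi}+o(\sqrt m).$$
In particular, $\Lambda=(1+o(1))b$.

**Lemma 10.** Let $\Pi:\mathbb R^\Omega\to\mathcal A$ be a linear map that fixes $\mathcal A$ pointwise, with matrix entries $\Pi(S,S')$. Then some $S$ satisfies $\sum_{S'}\Pi(S,S')_+\ge\Lambda$.

**Lemma 11.** Fix $\zeta,\delta\in(0,1/2]$. Let $m$ be sufficiently large and $\zeta\le K/m\le1-\zeta$. For any $f:\Omega\to\mathbb R$, $z\in\mathcal A$ and $S^\circ\in\Omega$, there are a full-support law $\mu$ and an orthogonal projection $P$ of $L^2(u)$ onto a subspace of $\mathcal A$ such that, for all $g:\Omega\to\mathbb R$:

(a) $\|\Pi_\mu f\|_\infty\le(1+\delta)\|f\|_\infty$;

(b) $\|\Pi_\mu g-Pg\|_\infty\le\delta b\|g\|_\infty$;

(c) $Pg(S^\circ)=0$ and $\|Pg\|_\infty\le(1+\delta)b\,(\max g-\min g)$;

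(d) $\|Pz\|_2\le\delta\|z\|_2$.

### B. Proof of the Main Results

**Proof of Theorem 5.**

*Step 1: The model records the history.* In the quadratic system,
$$W^t=\frac\eta K\sum_{s<t}(1-\eta)^{t-1-s}\mathbf 1_{S^s}.$$
Its coordinate sum is $1-(1-\eta)^t$, which determines $t$. If two selection histories of that length gave the same model, then $1-\eta$ would be a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. The rational root theorem excludes this.

Since clusters are disjoint, the selections also determine the past clusters. Thus the reachable inputs form a forest, and $W^{t+1}$ determines $(x^t,S^t)$. A metric can therefore assign an arbitrary reward in $[0,1]$ to each input–action pair.

*Step 2: A construction of depth $n$.* Fix an input $x_n$ and $\xi\in(0,1]$. For $0\le\ell<n$, say that an input has *level* $\ell$ if it lies $(n-1-\ell)H$ rounds below $x_n$.

For an input $x$ of level $\ell$, let $\mu_x$ be the law that the rule would use in iteration $\ell$ if all earlier targets at $x$ were zero. By Assumption 3, this law is determined before we choose any reward. Let $S_x$ be given by Lemma 10 for $\Pi_{\mu_x}$. Call $S$ *good at $x$* if $\Pi_{\mu_x}(S_x,S)>0$.

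Call $x$ *alive* if every action taken at a higher level on the path from $x_n$ to $x$ was good. Within the subtree of $x_n$, pay $\xi$ for a good action at an alive input of level 0, and pay nothing otherwise.

Scores remain zero at every input from which no reward is reachable. We claim that at level $\ell$,
$$f_j(x,\cdot)=0\quad(j<\ell),\qquad \max_SQ_{\ell+1}(x,S)\ge\xi\Lambda\rho^\ell\quad\text{if $x$ is alive}.\tag{4}$$

At an alive input of level 0, the target $f_0$ is $\xi$ times the indicator of the good actions. Lemma 10 gives (4).

Let $\ell\ge1$. At level $\ell$ we have $R=0$, and every successor $x'$ has level $\ell-1$. By induction, both networks vanish at $x'$ through index $\ell-1$. This proves the first assertion of (4), and it gives
$$\bar Q_\ell(x',\cdot)=\tau Q_\ell(x',\cdot).$$
In particular, the standard and Double-DQN targets at $x$ agree through iteration $\ell$, and the rule uses $\mu_x$ in that iteration.

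Suppose that $x$ is alive. A good action leads only to alive successors, whatever the intermediate selections are. Its target is therefore at least $a\tau\xi\Lambda\rho^{\ell-1}=\xi\rho^\ell$. Every other action has target zero. Evaluating the fit at $S_x$ proves (4).

*Step 3: One metric for all iterations.* Every input has at least two children. We can therefore choose $x_1,x_2,\dots$ with disjoint subtrees and place the construction of depth $n$ at $x_n$. The scores at $x_n$ depend only on its subtree. Taking $\xi=1$ proves the first statement of (i). For the second, use one construction rooted at an initial input.

For (ii), take $\xi_n=B/(\tau\Lambda\rho^{n-1})$, and omit the finitely many $n$ for which $\xi_n>1$. Each lower bound on a bootstrap value in the induction is then at most $B$, so it survives clipping. Hence $\bar V_n(x_n)\ge B$. A trajectory from $x_n$ collects at most one reward, so $V^*(x_n)\le\xi_n\to0$. ∎

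The proof also covers the temporal parameter averaging of [1], if $\eta$ is transcendental and the initial history is zero. In that case $W^t=\sum_{s<t}p_{t-s}(\eta)\mathbf 1_{S^s}$, where $p_n$ is a rational polynomial of degree exactly $n$. The numbers $p_n(\eta)$ are linearly independent over $\mathbb Q$, so the model again determines the history.

**Proof of Theorem 6.** The objects $\hat f_j$, $E_j$ and $S_j^\circ$ depend only on earlier targets at the same input, so the rule is causal. Put $\theta=\tau ab\le1-\zeta$. Choose $m_0\ge169$ large enough for Lemma 11 and for $b^{-1/2}\le\delta$. Then
$$a\sqrt\tau\le\sqrt{a\tau}\le\delta.\tag{5}$$

At each input, write
$$g_j=f_j-\hat f_j,\qquad A_j=Q_{j+1}-P_jg_j.$$
Let $G_j$ be the length of the smallest closed interval containing 0 and all values of $g_j$ at all inputs. Define
$$y_j=bG_j,\qquad \alpha_j=\sup_x\big(\|A_j(x,\cdot)\|_\infty-V^*(x)\big)_+,\qquad q_j=\sup_x\big(\|\bar Q_j(x,\cdot)\|_\infty-V^*(x)\big)_+,$$
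with $q_{-1}=0$. Since $g_0=R$, we have $y_0\le bB$.

*Step 1: The forecast.* For $j\ge1$, we have $\hat f_j=R+a(1-\tau)\mathbb E[\bar V_{j-1}(x')\mid x,S]$. The equation for $V^*$ gives
$$\|\hat f_j(x,\cdot)\|_\infty\le V^*(x)+aq_{j-1},$$
which also holds for $j=0$. Since $A_j=\Pi_{\mu_j}\hat f_j+(\Pi_{\mu_j}-P_j)g_j$, Lemma 11(a) and (b) give
$$\alpha_j\le\delta B+(1+\delta)aq_{j-1}+\delta y_j.\tag{6}$$

*Step 2: The next forecast error.* We have
$$g_{j+1}(x,S)=a\,\mathbb E[\bar V_{j+1}(x')-(1-\tau)\bar V_j(x')\mid x,S].$$
At every input, $S_j^\circ$ maximizes $\bar Q_j$, so
$$\tau Q_{j+1}(S_j^\circ)\le\bar V_{j+1}-(1-\tau)\bar V_j\le\tau\max_SQ_{j+1}(S).$$
By Lemma 11(c), the left side equals $\tau A_j(S_j^\circ)\ge-\tau(B+\alpha_j)$. The right side is at most $\tau(B+\alpha_j+(1+\delta)y_j)$. Therefore
$$y_{j+1}\le\theta\big((1+\delta)y_j+2B+2\alpha_j\big)\le(1-\zeta/2)y_j+2B+2\alpha_j.\tag{7}$$

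*Step 3: The accumulated error.* By Lemma 11(d),
$$\langle E_j,P_jg_j\rangle=\langle P_jE_j,g_j\rangle\le\delta\|E_j\|_2G_j\le\tfrac12\big(\|E_j\|_2^2+\delta^2G_j^2\big).$$
Also $\|P_jg_j\|_2\le G_j$. Expanding the update of $E_j$ gives
$$\|E_{j+1}\|_2^2\le(1-\tau)\|E_j\|_2^2+\tau(\delta^2+\tau)G_j^2.\tag{8}$$
Furthermore,
$$\bar Q_j=E_j+\sum_{i<j}\tau(1-\tau)^{j-1-i}A_i.\tag{9}$$
Using Lemma 9(ii) for $E_j$, we obtain
$$q_j\le\max_{i<j}\alpha_i+\sqrt{2\pi}\,(\delta+\sqrt\tau)\max_{i<j}y_i,\tag{10}$$
where empty maxima are zero.

*Step 4: Combining the bounds.* By (6), (7) and (10), all these quantities are finite. Let $\alpha$ and $y$ be the maxima of $\alpha_j$ and $y_j$ over $j\le n$. Equations (5), (6) and (10) give the first inequality below, and (7) gives the second:
$$\alpha\le\delta B+(a+\delta)\alpha+12\delta y,\qquad y\le\frac2\zeta(y_0+2B+2\alpha).$$
Substitute the second into the first. Since $49\delta/\zeta\le\zeta^2/2$ and $a\le1-\zeta$, this yields $\alpha\le(1-\zeta/2)\alpha+\tfrac12\zeta^2(B+y_0)$. Hence
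$$\alpha\le\zeta(B+y_0),\qquad y\le(4y_0+6B)/\zeta.\tag{11}$$
These bounds do not depend on $n$. Thus
$$|Q_{j+1}|\le B+\alpha+2y\le(9y_0+13B)/\zeta\le5B\sqrt m/\zeta,$$
which is (2).

The sequences are now known to be bounded, so we may repeat the argument with upper limits in place of maxima. The geometric weights in (8) and (9) give (10) for upper limits, and the term $y_0$ no longer arises from (7). Thus $\limsup\alpha_j\le\zeta B$ and $\limsup y_j\le6B/\zeta$. Consequently
$$\limsup_jq_j\le\zeta B+6\sqrt{2\pi}\,(\delta+\sqrt\tau)B/\zeta,$$
which implies (3). ∎

**Proof of Theorem 8.** Let $X$ count the selected clients with loss $2\phi$. By symmetry, scores depend only on $w$ and $X$. A model $w>1$ moves to $w-\eta(1+X/K)>0$. The interval $[0,1]$ is absorbing and pays reward 1 in every round.

We may therefore use the update $w\mapsto w-\eta(1+X/K)$ on all of $\mathbb R$ and set $\mathcal M=1$ on $(-\infty,1]$. This preserves the scores at $w\ge0$, and the scores at $w<0$ equal those at 0.

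Under $u$, the variable $X$ is symmetric about $K/2$ and has variance $m^2/(16(m-1))\ge K/8$. Let $Z$ be its standardization. Then $|Z|\le\sqrt{m-1}$, and $Z=\sqrt{m-1}$ at the action $S^*$ with $X=K$. For a function $f$ of $Z$, symmetry gives $\Pi_uf=\mathbb Ef+\mathbb E[Zf]Z$.

The displacement over $H$ rounds is $D=d_0+d_1Y$, where $d_0,d_1>0$ and $Y=H^{-1/2}(Z_1+\dots+Z_H)$ for independent copies of $Z$. Exchangeability gives $\mathbb E[Z_1\mid Y]=Y/\sqrt H$. Hence
$$Q_{j+1}(w,S)=Q_1(w,S)+a\,\mathbb E\Big[\Big(1+\frac{Z(S)Y}{\sqrt H}\Big)\bar V_j(w-D)\Big].\tag{12}$$
The projection $\Pi_u$ preserves means, so induction gives $\bar V_j\ge\mathbb E_u\bar Q_j\ge0$. Each iterate is bounded and vanishes for large $w$.

Put $A=\sqrt{(m-1)/H}$, $\lambda=1/(4d_1)$ and $p=\tau a(4+A)>24$. Define
$$I_j=\int\bar Q_j(w,S^*)e^{\lambda w}\,dw,\qquad J_j=\int\bar V_j(w)e^{2\lambda w}\,dw.$$

The integral $\int R(w,S)e^{\lambda w}dw$ is positive and increasing in $Z(S)$, so $I_1>0$. Since $Y$ is symmetric with variance 1, we have $\mathbb E[(1+AY)e^{Y/4}]\ge1+A/4$. Integrate (12) at $S^*$ and use $\bar V_j\ge\bar Q_j(\cdot,S^*)$. By induction,
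$$I_{j+1}\ge\tfrac14p\,e^{\lambda d_0}I_j>0.\tag{13}$$

Hoeffding's bound for sampling without replacement [16] is $\mathbb Ee^{t(X-K/2)}\le e^{Kt^2/8}$. It gives $\mathbb E\cosh Y\le e$. By symmetry and Cauchy–Schwarz,
$$\mathbb E[(1+A|Y|)e^{Y/2}]\le(1+A)\sqrt{(1+e)/2}<1.4(1+A).$$
Bounding (12) uniformly in $S$ and integrating therefore gives, for a constant $C$,
$$J_{j+1}\le C+(1+1.4p)e^{2\lambda d_0}J_j.\tag{14}$$

Let $M_j=\sup_w\bar V_j(w)$. Splitting the integral at any $t\in\mathbb R$ gives $I_j\le M_je^{\lambda t}/\lambda+e^{-\lambda t}J_j$. Optimizing over $t$ yields $M_j\ge\lambda I_j^2/(4J_j)$. By (13) and (14), for some $c>0$,
$$M_j\ge c\Big(\frac{p^2}{16(1+1.4p)}\Big)^j\ge c\,(p/24)^j\ge c\varrho^{\,j}.\qquad∎$$

### C. Proof of the Lemmas

Two published results are needed.

**Fact 12 (Hájek [15]).** Suppose that $K/m$ stays bounded away from 0 and 1. If a sequence of mean-zero additive functions satisfies $\max_i|h_i|/\|h\|_2\to0$, then $h/\|h\|_2$ converges in law under $u$ to a standard normal variable.

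**Fact 13 (Kiefer–Wolfowitz [14]).** For a space of real functions of dimension at most $d$ on a finite set $\mathcal T$, there is a law $\pi$ on $\mathcal T$ such that $\max_{\mathcal T}h^2\le d\,\mathbb E_\pi h^2$ for every $h$ in that space.

**Proof of Lemma 9.** The membership indicators of clients $i$ and $i'$ have covariance $v(\mathbf 1\{i=i'\}-1/m)$. This gives (i).

The function $\kappa_S-1$ has mean zero and coefficients $(\mathbf 1\{i\in S\}-K/m)/v$. By (i), $\mathbb E_u[\kappa_Sh]=h(S)$ for $h\in\mathcal A$. Applying this to $\Pi_ug$ and to $\kappa_S$ proves (ii), because $\kappa_S(S)=m$.

For (iii), take any sequence of admissible functions. Pass to a subsequence on which $\|h\|_2$ is bounded or tends to infinity. In the first case, both $\mathbb E_u[h_+]$ and $\|h\|_2$ are $O(1)$. In the second, Fact 12 and the unit second moment give $\mathbb E_u[h_+]/\|h\|_2\to1/\sqrt{2\pi}$, while (i) gives $\|h\|_2=O(\sqrt m)$. This proves the uniform estimate. Applying it to $\kappa_S-1$, whose norm is $\sqrt{m-1}$, gives the estimate of $\Lambda$. ∎

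**Proof of Lemma 10.** Define
$$(\Psi g)(S')=\mathbb E_{S\sim u}\big[\mathbf 1\{\kappa_S(S')>0\}\,g(S)\big].$$
If $g(S)=\mathbf 1\{i\in S\}$, permutation symmetry shows that $\Psi g(S')$ depends only on whether $i\in S'$. Hence $\Psi$ maps $\mathcal A$ into itself.

The operator $\Pi\Psi$ has range in $\mathcal A$ and agrees with $\Psi$ on $\mathcal A$. Its trace is therefore that of $\Psi|_{\mathcal A}$, which does not depend on $\Pi$. On the other hand,
$$\operatorname{tr}(\Pi\Psi)=\mathbb E_{S\sim u}\sum_{S'}\Pi(S,S')\mathbf 1\{\kappa_S(S')>0\}.$$
For $\Pi=\Pi_u$, this equals $\Lambda$ by Lemma 9(ii). For every $\Pi$, it is at most $\max_S\sum_{S'}\Pi(S,S')_+$. ∎

**Proof of Lemma 11.** Rescale so that each of $\|f\|_\infty$ and $\|z\|_2$ is 0 or 1. We choose a large integer $s$ depending only on $\zeta$ and $\delta$, and then take $m$ large. Note that $v\ge\zeta/2$.

*Step 1: Groups.* Let $\tilde f=\Pi_uf$. Let $\xi_i$ and $\xi_i'$ be the centered coefficients of $\tilde f$ and $z$, multiplied by $\sqrt v$. By Lemma 9(i), $\sum_i\xi_i^2\le1$ and $\sum_i\xi_i'^2\le1$.

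Set aside the clients with $|\xi_i|>\sqrt{s/m}$ or $|\xi_i'|>\sqrt{s/m}$. There are at most $2m/s$ of them. Set aside $s^2$ further clients. Sort the rest into cells according to three labels:

- the grid interval of length $1/(sm)$ that contains $\xi_i$;
- the grid interval of length $1/(s\sqrt m)$ that contains $\xi_i'$;
- whether $i\in S^\circ$.

There are $O(s^3\sqrt m)$ cells. Cut each cell into groups of exactly $s$ clients, leaving fewer than $s$ over. Make every leftover or set-aside client a singleton group. For large $m$, the number of groups satisfies
$$d\le3m/s+s^2+O(s^4\sqrt m)\le4m/s.$$

*Step 2: The projection.* Let $\mathcal G\subset\mathcal A$ consist of the functions whose coefficients are constant on each group. Let $\mathcal N\subset\mathcal A$ consist of those whose coefficients sum to zero on each group. By Lemma 9(i), $\mathcal A=\mathcal G\oplus\mathcal N$ orthogonally in $L^2(u)$.

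Let $P$ be the orthogonal projection onto $\mathcal N$. On an additive function, it subtracts the group mean from each coefficient. Since $Pf=P\tilde f$, the grid lengths give
$$\|Pf\|_\infty\le\frac1{s\sqrt v},\qquad \|Pz\|_2\le\frac1s.\tag{15}$$
This proves (d) for large $s$.

Let $\mathcal T\subset\Omega$ be the actions that are unions of groups. Functions in $\mathcal N$ vanish on $\mathcal T$, and $S^\circ\in\mathcal T$. Thus $Pg(S^\circ)=0$.

For any $S$, we have $Pg(S)=\mathbb E_u[(P\kappa_S)g]$. The function $P\kappa_S$ has mean zero, norm at most $\sqrt m$, and coefficients bounded by $1/v$. By Lemma 9(iii),
$$|Pg(S)|\le\mathbb E_u[(P\kappa_S)_+](\max g-\min g)\le(1+\delta)b\,(\max g-\min g)$$
for large $m$. This proves (c).

*Step 3: The actions in $\mathcal T$ control $\mathcal G$.* We claim that
$$\max_{\mathcal T}|h|\ge\Big(1-\frac4{s\zeta}\Big)\|h\|_\infty\qquad(h\in\mathcal G).\tag{16}$$
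Replacing $h$ by $-h$ if necessary, suppose that $\max h=\|h\|_\infty$. Choose a maximizer $S$ that splits at most one group. If it splits none, the claim holds.

Otherwise, let $J$ be the split group and $t$ its common coefficient. Then $h_i\ge t$ on $S$ and $h_i\le t$ off $S$. Consequently
$$2\|h\|_\infty\ge h(S)-\mathbb E_uh=\sum_i\Big(\mathbf 1\{i\in S\}-\frac Km\Big)(h_i-t)\ge\zeta\sum_i|h_i-t|.$$

At least $s^2/2$ singleton groups lie on the same side of $S$. If they lie outside, replace $J\cap S$ by equally many of them. If they lie inside, add $J\setminus S$ and remove equally many of them. In either case, use those with the smallest $|h_i-t|$.

The new action lies in $\mathcal T$. Fewer than $s$ singletons were used, so its value is smaller by at most $(2/s)\sum_i|h_i-t|$. This proves (16).

*Step 4: The weights.* Apply Fact 13 to $\mathcal G$ on $\mathcal T$, and put $\sigma=u+\pi$. Let $p$ solve the convex program
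$$\min_{p\in\mathcal G}\ \tfrac12\sum_S\sigma(S)\big(p(S)-f(S)\big)^2\quad\text{subject to}\quad |p|\le1+\delta/2\ \text{ on }\mathcal T.$$
The constraints are linear and feasible, so there are multipliers $\nu_S$ with
$$\sum_S\sigma(S)\big(f(S)-p(S)\big)h(S)=\sum_{S\in\mathcal T}\nu_Sh(S)\qquad(h\in\mathcal G).\tag{17}$$
A nonzero $\nu_S$ occurs only where $|p(S)|=1+\delta/2$, and it has the sign of $p(S)$. Taking $h=p$ and using $(f-p)p\le f^2/4$ gives $\sum_S|\nu_S|\le1/2$.

Set $\omega(S)=\nu_S/(p(S)-f(S))$ where $\nu_S\ne0$, and set $\omega(S)=0$ elsewhere. Since $|f|\le1$, the measure $\omega$ is nonnegative and has mass at most $1/\delta$. Define
$$\mu=\frac{u+\pi+\omega}{C_\mu},\qquad C_\mu=2+\omega(\Omega)\le2+1/\delta.$$
Let $P'$ be the $L^2(\mu)$ projection onto $\mathcal G$. Equation (17) says that $P'f=p$.

The measures $\pi$ and $\omega$ are supported on $\mathcal T$. Hence $\mathbb E_\mu[hg]=\mathbb E_u[hg]/C_\mu$ for every $h\in\mathcal N$ and every $g$. It follows that $\mathcal N$ and $\mathcal G$ are also orthogonal in $L^2(\mu)$, and that the $L^2(\mu)$ projection onto $\mathcal N$ is $P$. Therefore $\Pi_\mu=P'+P$.

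By (15) and (16),
$$\|\Pi_\mu f\|_\infty\le\frac{1+\delta/2}{1-4/(s\zeta)}+\frac1{s\sqrt v}\le1+\delta$$
for large $s$. This proves (a), which is trivial when $f=0$.

Finally, take $s\ge8/\zeta$. Equation (16), Fact 13 and $\pi\le C_\mu\mu$ give
$$\|P'g\|_\infty\le2\sqrt{d\,C_\mu\,\mathbb E_\mu[(P'g)^2]}\le4\sqrt{\frac{m(2+1/\delta)}s}\,\|g\|_\infty.$$
For large $s$, this is at most $\delta b\|g\|_\infty$, which proves (b). ∎
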